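\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\te}{\tilde e}
\newcommand{\tv}{\tilde v}
\begin{document}

\title{When a reversible time series has a linear predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X(t),t\in\mathbb{Z}\}$ be a regular stationary time series with finite variance whose best predictor is linear. Its innovations need not be independent. We prove two rigidity theorems and their converses: 1) if the series is reversible and totally ergodic, then it is Gaussian unless its spectrum is of autoregressive type, and every spectrum of that type has non-Gaussian examples; 2) if its bispectrum is real-valued and nonzero, then, apart from moving average zeros on the unit circle, it has the spectrum of an autoregression with polynomial $(1-\alpha z^m-\beta z^n-\gamma z^{m+n})/(1-z^{\gcd(m,n)})$, where $\alpha+\beta+\gamma=1$, and every stable polynomial of this form occurs. In particular, a non-Gaussian mixing reversible series with a fractional spectrum, or with an invertible moving average part, always has a nonlinear best predictor.
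\end{abstract}

\section{Introduction}

A non-Gaussian time series driven causally by independent shocks is hardly ever reversible. Weiss \cite{Weiss} proved this for ARMA models, the exceptions being finite moving averages with symmetric or skew-symmetric coefficients. Reversible two-sided linear series were described in \cite{HLP} and \cite{Cheng}. Igl\'oi and Terdik \cite{IT} showed that, for a linear series with a.e.\ positive spectrum, a real-valued nonzero bispectrum already implies reversibility. They concluded that such a bispectrum excludes a causal linear representation. (Finite symmetric filters, including skewed i.i.d.\ noise, must be exempted from this conclusion.)

All these results rest on the independence of the shocks. For forecasting, the relevant notion of linearity is much weaker: no function of the past predicts better than the best linear one, see \cite{HH} and \cite{TM}. Invertible ARMA models with conditionally heteroscedastic errors have this property, and so do the usual models for volatilities, durations and counts. In this paper we determine when it is compatible with reversibility, and when it is compatible with a real-valued bispectrum.

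Our first result is a counterpart of Weiss's theorem with no independence assumption and no moments beyond the second. In essence, if the best predictor is linear in both directions of time, then the series is Gaussian or its spectrum is autoregressive, see Theorem \ref{gauss_thm}. The exceptional class of spectra cannot be reduced, see Theorem \ref{example_thm}. One consequence is the irreversibility of GARCH-type models, see Corollary \ref{garch_cor}.

Our second result lists all spectra that are compatible with both a linear predictor and a real-valued nonzero bispectrum, see Theorem \ref{bisp_thm}. Every autoregression of order one or two is on the list. In each higher order only two-parameter families remain.

The closest earlier work on prediction again assumes i.i.d.\ noise. Cambanis and Fakhre-Zakeri \cite{CF} proved that the backward predictor of an autoregression is linear only in the Gaussian case; see also \cite{Rosenblatt}, and \cite{Peters} for the use of such asymmetry in finding the direction of time. With dependent innovations it turns out to be the moving average part, rather than the autoregressive part, that forces Gaussianity. Mesters et al.\ \cite{MRSZ} replace independence by mean independence in finite structural equation models and obtain generic identifiability of the causal order. Reversibility of particular count and cluster models is studied in \cite{Schweer} and \cite{KTBW}. Known characterizations of Gaussian and spherical processes by regressions require all regressions to be linear \cite{Hardin}, or also prescribe conditional variances \cite{BP}. From the latter line of work we borrow the strategy of first proving that all moments exist and then identifying them by induction.

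We use the following terminology. A \emph{time series} $X=\{X(t),t\in\mathbb{Z}\}$ is real-valued and strictly stationary, with mean zero and finite positive variance. It is \emph{reversible} if $\{X(-t)\}$ has the same law as $X$. It is \emph{totally ergodic} if every positive power of the shift is ergodic, as is the case under mixing. Let $\cH$, $\cH_t^-$ and $\cH_t^+$ be the closed linear spans of the $X(s)$ with $s\in\mathbb{Z}$, $s\le t$ and $s\ge t$, respectively. Let $\cF_t^-$ and $\cF_t^+$ be the completed $\sigma$-fields generated by $\cH_t^-$ and $\cH_t^+$.

The series is \emph{regular} if $\bigcap_t\cH_t^-=\{0\}$. It then has forward and backward Wold representations
\begin{equation}\label{wold}
X(t)=\sum_{k\ge0}c(k)e(t-k)=\sum_{k\ge0}c(k)\te(t+k),\qquad c(0)>0,
\end{equation}
where the innovations $e(t)\in\cH_t^-\ominus\cH_{t-1}^-$ and $\te(t)\in\cH_t^+\ominus\cH_{t+1}^+$ have unit variance. The transfer function $\varphi(z)=\sum_kc(k)z^k$ is an outer function in the Hardy space $H^2$, and the spectrum is $S(\omega)=|\varphi(e^{-i\omega})|^2/(2\pi)$. \emph{All series and spectra below are regular.}

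We say that $X$ \emph{has a linear predictor} if $\E(X(t)\mid\cF_{t-1}^-)\in\cH_{t-1}^-$, or equivalently if
\[
\E\big(e(t)\mid\cF_{t-1}^-\big)=0 .
\]
It has a linear predictor \emph{in both directions} if also $\E(\te(t)\mid\cF_{t+1}^+)=0$. For a reversible series the first condition implies the second.

Section \ref{phase_sect} introduces spectra of autoregressive type and gives the form of the bispectrum under linear prediction. Section \ref{main_sect} contains the theorems and their corollaries. All proofs, together with the solution of a functional equation that extends Cauchy's, are collected in Section \ref{proof_sect}.

\section{The phase and the bispectrum under linear prediction}\label{phase_sect}

The map $e(t)\mapsto z^{-t}$ identifies $\cH$ with the square integrable functions on the unit circle $\mathbb{T}$ that have real Fourier coefficients. Under this map $X(t)$ becomes $z^{-t}\varphi(z)$. Define the \emph{phase}
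\[
\theta(z)=\varphi(z)/\varphi(\bar z),\qquad z\in\mathbb{T}.
\]
The isometry $J$ of $\cH$ with $JX(t)=X(-t)$ acts by $(J\xi)(z)=\theta(z)\xi(\bar z)$, and $Je(t)=\te(-t)$. Put $r(n)=\E e(n)\te(0)$. Then $\theta(z)=\sum_nr(n)z^{-n}$, $\sum_nr(n)^2=1$, and
\begin{equation}\label{allpass}
\te(s)=\sum_{t\in\mathbb{Z}}r(t-s)e(t),\qquad e(t)=\sum_{s\in\mathbb{Z}}r(t-s)\te(s).
\end{equation}
This description of the relative position of past and future is classical, see \cite{LM}. We write $\cN=\{n:r(n)\ne0\}$.

\begin{definition}
The spectrum is of \emph{autoregressive type} if $\cN$ is bounded above, that is, if $z^p\theta(z)$ is an inner function for some integer $p$.
\end{definition}

The name is explained by the next lemma.

\begin{lemma}\label{type_lemma}
(a) A rational spectrum is of autoregressive type if and only if all zeros of $\varphi$ in $\mathbb{C}$ lie on $\mathbb{T}$.

(b) If $1/S$ is integrable, then $S$ is of autoregressive type if and only if $1/\varphi$ is a polynomial.
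\end{lemma}

As in \cite{IT}, a \emph{bispectrum} is an integrable function $B$ on $[0,2\pi)^2$ such that
\[
\E X(0)X(t_1)X(t_2)=\int_0^{2\pi}\!\!\int_0^{2\pi}e^{i(t_1\omega_1+t_2\omega_2)}B(\omega_1,\omega_2)\,d\omega_1d\omega_2,\qquad t_1,t_2\in\mathbb{Z}.
\]
We put $z_1=e^{-i\omega_1}$, $z_2=e^{-i\omega_2}$ and $z_3=\bar z_1\bar z_2$. These triples form a group $\Gamma$, and $\int_\Gamma$ denotes integration against its Haar probability measure. The additive structure in the following formula underlies the linearity test of \cite{TM}. We need it without any summability assumption.

\begin{lemma}\label{bisp_lemma}
Let $X$ have a linear predictor and a finite third absolute moment. Put $h_0=\frac13\E e(0)^3$ and $h_j=\E e(0)^2e(-j)$ for $j\ge1$. Then $h(z)=\sum_{j\ge0}h_jz^j$ belongs to $H^2$, the bispectrum exists, and
\begin{equation}\label{bisp_form}
B(\omega_1,\omega_2)=(2\pi)^{-2}\varphi(z_1)\varphi(z_2)\varphi(z_3)\big(h(\bar z_1)+h(\bar z_2)+h(\bar z_3)\big).
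\end{equation}
It vanishes a.e.\ if and only if $h=0$. It is real-valued if and only if
\begin{equation}\label{FE}
\theta(z_1)\theta(z_2)\theta(z_3)\sum_{j=1}^3h(\bar z_j)=\sum_{j=1}^3h(z_j)\qquad\text{a.e.\ on }\Gamma.
\end{equation}
\end{lemma}

For independent innovations $h$ is constant, and (\ref{FE}) becomes a Cauchy equation for the phase, as in \cite{IT}. In our setting both $\theta$ and $h$ are unknown.

\section{Reversibility, Gaussianity and linear prediction}\label{main_sect}

\begin{theorem}\label{gauss_thm}
Let $X$ have a linear predictor in both directions; for instance, let it be reversible with a linear predictor. Assume that its spectrum is not of autoregressive type, and let $\ell=\gcd\{n-n':n,n'\in\cN\}$. Then there is a random sequence $v(t)\ge0$ with period $\ell$ such that, conditionally on this sequence, the innovations $e(t)$ are independent $N(0,v(t))$ variables. In particular, if $X$ is totally ergodic, or if it is ergodic and $\ell=1$, then $X$ is Gaussian.
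\end{theorem}

The periodic variances are unavoidable. To see this, interlace two independent Gaussian MA(1) series that have the same invertible filter and different noise variances, choosing the time origin at random. The result is ergodic, reversible and non-Gaussian, and it has a linear predictor. The condition on the spectrum is also exact.

\begin{theorem}\label{example_thm}
Every spectrum of autoregressive type is the spectrum of a totally ergodic, reversible, non-Gaussian time series with a linear predictor.
\end{theorem}

\begin{corollary}\label{nonlin_cor}
Let $X$ be totally ergodic, reversible and non-Gaussian. Its best predictor is nonlinear in each of the following cases:

(a) $S$ is rational and $\varphi$ has a zero off the unit circle;

(b) $1/S$ is integrable and $S$ is not the spectrum of a finite autoregression.
\end{corollary}

Case (b) includes the spectra of fractional ARIMA models with memory parameter $0<|d|<1/2$, and of fractional Gaussian noise with Hurst exponent different from $1/2$. The next corollary needs no ergodicity.

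\begin{corollary}\label{garch_cor}
Let $\{Y(t)\}$ be a non-constant stationary sequence with finite variance that is bounded below or takes countably many values. Suppose that
\[
\E\big(Y(t)\mid Y(s),s<t\big)=b_0+\sum_{j\ge1}b_jY(t-j),\qquad\sum_{j\ge1}|b_j|<1 .
\]
If infinitely many $b_j$ are nonzero, then $\{Y(t)\}$ is not reversible.
\end{corollary}

This applies to the squares of any GARCH series with finite fourth moment whose volatility equation contains both lagged squares and lagged volatilities, whatever the law of the noise. It applies in the same way to ACD and INGARCH models with finite variance.

The examples constructed for Theorem \ref{example_thm} have zero bispectrum. A nonzero bispectrum leaves far fewer possibilities.

\begin{definition}
A polynomial is \emph{exceptional} if it has no zeros in the closed unit disc and has the form
\begin{equation}\label{exceptional}
a(z)=\frac{1-\alpha z^m-\beta z^n-\gamma z^{m+n}}{1-z^d},
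\end{equation}
where $m,n\ge1$ are integers, $d=\gcd(m,n)$, and $\alpha,\beta,\gamma$ are real with $\alpha+\beta+\gamma=1$.
\end{definition}

The choice $m=n$ gives $1+\gamma z^m$, which includes the constant $1$. The choice $m=1$, $n=p$ gives all stable polynomials $1+b(z+\dots+z^{p-1})+b'z^p$, and hence all stable autoregressive polynomials of degree at most two.

\begin{theorem}\label{bisp_thm}
For a spectrum $S$ with transfer function $\varphi$ the following are equivalent.

(i) Some time series with spectrum $S$ has a finite third absolute moment, a linear predictor, and a bispectrum that is real-valued but not a.e.\ zero.

(ii) $\varphi=R/a$, where $a$ is exceptional and $R$ is a real polynomial, of some degree $q\ge0$, which has all its zeros on $\mathbb{T}$ and satisfies $R(z)=z^qR(1/z)$.

(iii) Some bounded, mixing, reversible time series with spectrum $S$ has a linear predictor and a bispectrum that is not a.e.\ zero.
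\end{theorem}

Condition (i) assumes neither reversibility nor ergodicity. When the normalized bispectrum is bounded, the gain over linear prediction is already achieved by a quadratic term.

\begin{corollary}\label{quad_cor}
Let $X$ have a finite fourth moment and a real-valued bispectrum, not a.e.\ zero, with $B(\omega_1,\omega_2)^2\le K S(\omega_1)S(\omega_2)S(\omega_1+\omega_2)$ for some constant $K$. If $\varphi$ is not of the form in Theorem \ref{bisp_thm}(ii), then $\E e(0)X(s_1)X(s_2)\ne0$ for some $s_1,s_2<0$. Thus adding this one product strictly improves the linear predictor of $X(0)$.
\end{corollary}

\section{Proofs and auxiliary lemmas}\label{proof_sect}

We shall use the following consequence of Burkholder's square function inequality \cite{Burkholder} and Minkowski's inequality. If $\varepsilon(t)$ is a stationary martingale difference sequence, in either direction of time, then
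\begin{equation}\label{burk}
\Big\|\sum_t\lambda(t)\varepsilon(t)\Big\|_q\le K_q\|\varepsilon(0)\|_q\Big(\sum_t\lambda(t)^2\Big)^{1/2},\qquad 2\le q<\infty .
\end{equation}

\begin{proof}[Proof of Lemma \ref{type_lemma}]
(a) Write $\varphi=b/a$ with coprime polynomials, where $a$ has no zeros in the closed disc and $b$ has none in the open disc. The spectrum is of autoregressive type exactly when
\[
\theta(z)=\frac{b(z)a(1/z)}{a(z)b(1/z)}
\]
has no poles in $0<|z|<1$. The only candidates are the points $1/\zeta$ with $b(\zeta)=0$ and $|\zeta|>1$. Each of them is a pole, since $b(1/\zeta)\ne0$ and $a(\zeta)\ne0$.

(b) Now $a=1/\varphi$ belongs to $H^2$. If $z^p\theta$ is inner, then $z^pa(\bar z)=z^p\theta(z)a(z)$ belongs to $H^2$, so $a$ is a polynomial. The converse follows from (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{bisp_lemma}]
The variable $c(0)e(0)=X(0)-\E(X(0)\mid\cF_{-1}^-)$ has a finite third absolute moment. By (\ref{burk}), $T(\xi_1,\xi_2,\xi_3)=\E\xi_1\xi_2\xi_3$ is a bounded, symmetric, shift invariant trilinear form on $\cH$. Since the predictor is linear,
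\begin{equation}\label{T_zero}
T(\xi_1,\xi_2,e(t))=0\qquad\text{for }\xi_1,\xi_2\in\cH_{t-1}^- .
\end{equation}
The rest of the proof uses only these properties of $T$.

The functional $T(e(0),e(0),\cdot)$ is bounded, so $h\in H^2$. We claim that
\begin{equation}\label{T_form}
T(\xi_1,\xi_2,\xi_3)=\int_\Gamma\xi_1(z_1)\xi_2(z_2)\xi_3(z_3)\sum_{j=1}^3h(\bar z_j).
\end{equation}
The integral converges absolutely and defines a bounded form, because
\[
\int_\Gamma|\xi_1(z_1)h(\bar z_1)\xi_2(z_2)\xi_3(z_3)|\le\|h\|_2\|\xi_1\|_2\|\xi_2\|_2\|\xi_3\|_2 .
\]
So it suffices to take $\xi_j=e(t_j)$. Then both sides vanish unless the largest $t_j$ is repeated, and in the remaining cases they agree by the definition of $h$. This proves (\ref{T_form}).

Taking $\xi_j$ to be values of $X$ gives (\ref{bisp_form}). The last two assertions follow because $\varphi\ne0$ a.e.\ and $\varphi$, $h$ have real coefficients.
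\end{proof}

The next two lemmas prepare the proof of Theorem \ref{gauss_thm}, and its assumptions are in force in both. They are symmetric under time reversal, which interchanges $e$ and $\te$ and leaves $r$ unchanged. Put
\[
\cW_{s,t}=\cF_{s+1}^+\cap\cF_{t-1}^-,\qquad\mathcal{T}=\bigcap_{s,t}\cW_{s,t},
\]
\[
v(t)=\E\big(e(t)^2\mid\cF_{t-1}^-\big),\qquad\tv(s)=\E\big(\te(s)^2\mid\cF_{s+1}^+\big).
\]
If $Y$ is square integrable, $\cF_t^-$-measurable and $\E(Y\mid\cF_{t-1}^-)=0$, then $Y$ is orthogonal to every $e(j)$ with $j\ne t$. Hence (\ref{allpass}) gives
\begin{equation}\label{forward}
\E Y\te(s)=r(t-s)\E Ye(t).
\end{equation}
Likewise, if $Y$ is square integrable, $\cF_s^+$-measurable and $\E(Y\mid\cF_{s+1}^+)=0$, then
\begin{equation}\label{backward}
\E Ye(t)=r(t-s)\E Y\te(s).
\end{equation}

\begin{lemma}\label{var_lemma}
All $v(t)$ and $\tv(s)$ are $\mathcal{T}$-measurable, and $v(t)=\tv(s)$ whenever $t-s\in\cN$. Consequently both sequences have period $\ell$.
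\end{lemma}

\begin{proof}
Let $F$ be bounded and $\cW_{s,t}$-measurable. Apply (\ref{forward}) to $Fe(t)$ and (\ref{backward}) to $F\te(s)$. The left hand sides coincide, so
\begin{equation}\label{var_id}
\E(v(t)\mid\cW_{s,t})=\E(\tv(s)\mid\cW_{s,t})\qquad\text{if }t-s\in\cN .
\end{equation}
By martingale convergence, the numbers
\[
\varepsilon_k=\|v(0)-\E(v(0)\mid\cW_{-k,0})\|_1+\|\tv(0)-\E(\tv(0)\mid\cW_{0,k})\|_1
\]
tend to zero as $k\to\infty$. By (\ref{var_id}) and stationarity,
\begin{equation}\label{var_close}
\|v(s+n)-\tv(s)\|_1\le\varepsilon_n,\qquad n\in\cN .
\end{equation}
Moreover, $v(s+n)$ lies within $\varepsilon_k$ of an $\cF_{s+n-k+1}^+$-measurable variable. Let $n\to\infty$ in $\cN$, which is possible because $\cN$ is unbounded above, and then let $k\to\infty$. It follows that $\tv(s)$ is $\cF_j^+$-measurable for every $j$. By symmetry, $v(t)$ is $\cF_j^-$-measurable for every $j$.

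By (\ref{var_close}), each variable of one kind is an $L^1$ limit of variables of the other kind. So all of them are $\mathcal{T}$-measurable, and (\ref{var_id}) reduces to $v(t)=\tv(s)$. Every difference of two elements of $\cN$ is therefore a period, and so is $\ell$.
\end{proof}

For $K>0$, the event $\{\max_tv(t)\le K\}$ is shift invariant and belongs to $\mathcal{T}$. Its probability tends to one as $K\to\infty$. Multiplying $e$, $\te$, $v$ and $\tv$ by its indicator preserves stationarity, the martingale properties, Lemma \ref{var_lemma} and (\ref{allpass})--(\ref{backward}). Hence, in proving Theorem \ref{gauss_thm}, we may assume that
\begin{equation}\label{bounded}
v(t)\le K,\qquad\tv(t)\le K,\qquad\E e(0)^2\le1,\qquad\E\te(0)^2\le1 .
\end{equation}

\begin{lemma}\label{moment_lemma}
Under (\ref{bounded}), all moments of $e(0)$ and $\te(0)$ are finite.
\end{lemma}

\begin{proof}
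Since $\cN$ has more than one element, $\delta=\max_n|r(n)|<1$. Let $g$ be continuous, nonnegative and nondecreasing on $[0,\infty)$, and let
\[
\Phi(x)=x^2\int_0^1(1-u)g(u|x|)\,du,
\]
so that $\Phi''(x)=g(|x|)$. Suppose that $g(x+y)\le Ag(y)+g^*(x)$ for $x,y\ge0$. Taylor's formula gives, for real $x$ and $y$,
\[
\Phi(x+y)-\Phi(x)-\Phi'(x)y\le A\Phi(y)+\tfrac12y^2g^*(|x|).
\]
Apply this successively to the terms of a finite section of $\te(0)=\sum_nr(n)e(n)$, in increasing order of $n$. For the two choices of $g$ below, all expectations are finite and the first order terms have mean zero. By (\ref{bounded}) and Fatou's lemma,
\begin{equation}\label{telescope}
\E\Phi(\te(0))\le A\sum_n\E\Phi(r(n)e(0))+\tfrac K2\sup_\Sigma\E g^*(|\Sigma|),
\end{equation}
where $\Sigma$ runs over the finite sections. The same holds with $e$ and $\te$ interchanged.

First take $g(x)=\min(x/M,1)$, $A=1$ and $g^*(x)=x/M$, and write $\Phi_M$ for $\Phi$. Then $\Phi_M(x)\le x^2/2$ and $\Phi_M(r(n)x)\le r(n)^2\Phi_{M/\delta}(x)$. So the function $\phi(M)=\max\{\E\Phi_M(e(0)),\E\Phi_M(\te(0))\}$ satisfies
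\[
\phi(M)\le\phi(M/\delta)+K/(2M).
\]
By dominated convergence, $\phi(M)\to0$ as $M\to\infty$. Iteration therefore gives $M\phi(M)\le K/(2-2\delta)$. Since $M\Phi_M(x)\uparrow|x|^3/6$, the third absolute moments are finite.

Now let $q\ge5$, and assume that the absolute moments of order $q-2$ are finite. Take $g(x)=\min(x^{q-2},Mx)$. Choose $\eta>0$ so that $A=(1+\eta)^{q-2}<1/\delta$. Separating the cases $x\le\eta y$ and $x>\eta y$ shows that $g^*(x)=(1+1/\eta)^{q-2}x^{q-2}$ is admissible. We have $\Phi(x)\le M|x|^3$ and $\Phi(r(n)x)\le\delta r(n)^2\Phi(x)$. Thus the maximum $\phi$ of $\E\Phi(e(0))$ and $\E\Phi(\te(0))$ is finite. By (\ref{telescope}) and (\ref{burk}) it satisfies $\phi\le A\delta\phi+K'$, with $K'$ independent of $M$. Letting $M\to\infty$ shows that the absolute moments of order $q$ are finite, and induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss_thm}]
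Assume (\ref{bounded}). Define the Hermite polynomials by $\exp(ux-u^2v/2)=\sum_kH_k(x;v)u^k/k!$, and put
\[
U_k(t)=H_k(e(t);v(t)),\qquad\tilde U_k(s)=H_k(\te(s);\tv(s)).
\]
By Lemma \ref{moment_lemma} these variables have all moments. We prove by induction on $k$ that
\begin{equation}\label{induction}
\E\big(U_j(t)\mid\cF_{t-1}^-\big)=0,\qquad\E\big(\tilde U_j(s)\mid\cF_{s+1}^+\big)=0,\qquad1\le j\le k .
\end{equation}
For $k=2$ this holds by assumption and by the definition of $v$ and $\tv$. Suppose it holds for some $k\ge2$. Fix $s,t$ with $t-s\in\cN$, write $r=r(t-s)$, and let $F$ be bounded and $\cW_{s,t}$-measurable. We compute $\E Fe(t)\tilde U_k(s)$ in two ways.

Apply (\ref{backward}) to $F\tilde U_k(s)$. The recursion $xH_k=H_{k+1}+kvH_{k-1}$ and (\ref{induction}) give
\begin{equation}\label{way1}
\E Fe(t)\tilde U_k(s)=r\E F\te(s)\tilde U_k(s)=r\E F\tilde U_{k+1}(s).
\end{equation}

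For the second computation put
\[
M_j(n)=H_j\Big(\sum_{l\le n}r(l-s)e(l)\,;\ \sum_{l\le n}r(l-s)^2v(l)\Big).
\]
The generating function of the Hermite polynomials yields
\begin{equation}\label{addition}
M_j(n)=\sum_{l=0}^j\binom jl r(n-s)^l\,U_l(n)M_{j-l}(n-1).
\end{equation}
Thus, for $j\le k$, the sequence $M_j(n)$ is a martingale with respect to $\cF_n^-$. As $n\to\infty$, the first argument of $H_j$ tends to $\te(s)$ in every $L^q$, by (\ref{burk}). The second tends to $\tv(s)$, by Lemma \ref{var_lemma}. Hence $M_j(n)=\E(\tilde U_j(s)\mid\cF_n^-)$ for $j\le k$.

We may therefore replace $\tilde U_k(s)$ by $M_k(t)$ in our expectation, and expand $M_k(t)$ by (\ref{addition}). Use $e(t)U_l(t)=U_{l+1}(t)+lv(t)U_{l-1}(t)$, and condition on $\cF_{t-1}^-$. By (\ref{induction}) only two terms survive:
\[
\E Fe(t)\tilde U_k(s)=r^k\E FU_{k+1}(t)+kr\E Fv(t)M_{k-1}(t-1).
\]
By Lemma \ref{var_lemma}, $Fv(t)$ is measurable with respect to both $\cF_{t-1}^-$ and $\cF_{s+1}^+$. So the last expectation equals $\E Fv(t)\tilde U_{k-1}(s)$, which is zero. Comparison with (\ref{way1}) gives
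\[
\big|\E F\tilde U_{k+1}(s)\big|\le|r(t-s)|^{k-1}\,\|F\|_\infty\,\E|U_{k+1}(0)| .
\]

Fix $s$, and let $F$ be a bounded function of finitely many $X(j)$ with $j>s$. Let $t\to\infty$ with $t-s\in\cN$. Since $r(t-s)\to0$ and $k\ge2$, we obtain $\E F\tilde U_{k+1}(s)=0$. This is the second half of (\ref{induction}) for $k+1$, and the first half follows by symmetry.

The conditional law of $e(t)$ given $\cF_{t-1}^-$ thus has the moments of $N(0,v(t))$, so it is that law. Letting $K\to\infty$ removes the restriction (\ref{bounded}). The whole sequence $v$ is $\cF_{t-1}^-$-measurable for every $t$, so the $e(t)$ are conditionally independent given $v$. Under either ergodicity assumption the $\ell$th power of the shift is ergodic. Then $v(t)=1$ a.s., and $X$ is Gaussian by (\ref{wold}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{example_thm}]
Start from a Gaussian series $X$ with the given spectrum, under a law $P_0$. Choose $N\ge1$ such that $r(n)=0$ for $n\ge N$. Put $\cH_{s,t}=\cH_s^+\cap\cH_t^-$. By (\ref{allpass}),
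\[
e(t)\in\cH_{t-N+1,t},\qquad\te(s)\in\cH_{s,s+N-1}.
\]
Regard the elements of $\bigcup_{s,t}\cH_{s,t}$ as the coordinates of a product space, and let $\mathcal{A}_{s,t}$ be the $\sigma$-field generated by $\cH_{s,t}$.

Take a continuous even function $u\ne0$ with $|u|\le1/2$ and with mean zero under $N(0,1)$. Put
\[
g_t=1+u(e(t))\,u(\te(t-N)).
\]
For $t-s\ge N-1$, define $P$ on $\mathcal{A}_{s,t}$ by the density $\prod_{j=s+N}^tg_j$ with respect to $P_0$. The empty product is $1$.

These definitions are consistent. Indeed, under $P_0$ the variable $e(t)$ is independent of $\cH_{t-1}^-$, which contains $\te(t-N)$. So the last factor integrates out on passing to $\mathcal{A}_{s,t-1}$. Likewise $\te(s)$ is independent of $\cH_{s+1}^+$, which contains $e(s+N)$. So the first factor integrates out on passing to $\mathcal{A}_{s+1,t}$. Kolmogorov's theorem now gives a stationary law $P$. It is invariant under $J$, because $J$ carries $g_j$ to $g_{N-j}$. Hence $X$ is reversible under $P$.

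\emph{Spectrum and predictor.} On $\mathcal{B}_t=\mathcal{A}_{t-N+1,t}$ we have $P=P_0$. Given $\bigvee_s\mathcal{A}_{s,t-1}$, the law of $e(t)$ under $P$ has density
\begin{equation}\label{kernel}
y\mapsto1+u(y)\,u(\te(t-N))
\end{equation}
with respect to $N(0,1)$, and so it is symmetric. Thus the $e(t)$ remain orthonormal martingale differences.

The remainder $X(t)-\sum_{k<j}c(k)e(t-k)$ lies in $\cH_{t-j-N+1,t-j}$. It therefore keeps its Gaussian law, which has variance $\sum_{k\ge j}c(k)^2$. So (\ref{wold}) holds in $L^2(P)$, the backward half following by symmetry. Since $\varphi$ is outer, $e$ and $\te$ are still the innovations of $X$. Hence $X$ has the given spectrum and a linear predictor. It is not Gaussian, because $e(t)$ and $\te(t-N)$ are uncorrelated but dependent.

\emph{Total ergodicity.} We have $\cH_{t-N+1,t}\subset\cH_{t-N,t-1}\oplus\mathbb{R}e(t)$, and (\ref{kernel}) is $\mathcal{B}_{t-1}$-measurable. So the $\sigma$-fields $\mathcal{B}_t$ form a Markov sequence under $P$, and $X(t)$ is $\mathcal{B}_t$-measurable.

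An event of $X$ that is invariant under a positive power of the shift belongs, up to null sets, to both the past and the future of every time $t$. By the Markov property it equals some $A_t\in\mathcal{B}_t$, $P$-a.s. The laws $P$ and $P_0$ are equivalent on each $\mathcal{A}_{s,t}$, so $A_t=A_0$ also $P_0$-a.s. Under $P_0$, therefore, $A_0$ lies in the remote past of the i.i.d.\ sequence $e$. It follows that $P(A_0)=P_0(A_0)\in\{0,1\}$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{nonlin_cor} and \ref{garch_cor}]
The first corollary combines Lemma \ref{type_lemma} and Theorem \ref{gauss_thm}.

For the second, put $X=Y-\E Y(0)$ and $b(z)=1-\sum_{j\ge1}b_jz^j$. Both $b$ and $1/b$ have absolutely summable Taylor coefficients. So $X$ is regular, it has a linear predictor, and $1/\varphi$ is a constant multiple of $b$. By Lemma \ref{type_lemma}(b) its spectrum is not of autoregressive type. If $Y$ were reversible, Theorem \ref{gauss_thm} would make the law of $X(0)$ a nondegenerate mixture of centred normal laws. Such a law is neither bounded below nor concentrated on a countable set.
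\end{proof}

Before proving Theorem \ref{bisp_thm} we solve equation (\ref{FE}). In the next proof, subscripts on $I$, $h$, $k$ and $V$ denote Fourier coefficients.

\begin{lemma}\label{FE_lemma}
Let $\theta$ be the phase of a spectrum of autoregressive type. Equation (\ref{FE}) has a nonzero solution $h\in H^2$ with real coefficients if and only if $\theta(z)=z^qa(\bar z)/a(z)$ for an integer $q$ and an exceptional polynomial $a$.
\end{lemma}

\begin{proof}
Multiplying $\theta$ by a power of $z$ does not change (\ref{FE}). For the necessity we may therefore replace $\theta$ by an inner function $I$ with real coefficients and $I_0\ne0$.

\emph{The form of $h$.} Put $k(z)=I(z)h(\bar z)$ and $(z_1,z_2)=(z,w)$. Since $I(\bar z)=1/I(z)$, equation (\ref{FE}) becomes
\begin{equation}\label{FE2}
I(w)k(z)+I(z)k(w)+I(z)I(w)h(zw)=I(zw)\big(h(z)+h(w)\big)+k(zw).
\end{equation}
Integration over $w$ gives
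\begin{equation}\label{k_eq}
k=h+\kappa(1-I),\qquad\kappa=h_0+k_0/I_0 .
\end{equation}
If $I=-1$, then (\ref{k_eq}) makes $h$ constant, and (\ref{FE}) gives $h=0$. If $I=1$, the assertion holds with $a=1$.

So let $I$ be nonconstant, and let $m\ge1$ be the least index with $I_m\ne0$. Compare the coefficients of $w^m$ in (\ref{FE2}) and substitute (\ref{k_eq}). The result is
\[
I_m(1-z^m)h=I_0h_m(1-z^mI)+(k_m+I_mh_0)(z^m-I)-\kappa I_m(1-I).
\]
For $j\ge1$ write
\[
C_j(z)=\frac{1+z^j}{1-z^j}.
\]
We have $1-z^mI=(1-I)+(1-z^m)I$, $z^m-I=(1-I)-(1-z^m)$ and $2/(1-z^m)=1+C_m$. Hence there are real numbers $x,y,\mu$ such that
\begin{equation}\label{h_form}
h=x+yI+\mu C_m(1-I).
\end{equation}

\emph{A quadratic equation.} Put $W=(1+I)/(1-I)$. This function has positive real part in the disc. On $\mathbb{T}$ it is purely imaginary and satisfies $W(\bar z)=-W(z)$, and the same is true of every $C_j$.

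For $h$ as in (\ref{h_form}), the left hand side of (\ref{FE}) minus the right hand side equals
\begin{multline*}
3x\big(I(z_1)I(z_2)I(z_3)-1\big)+y\sum\big(I(z_2)I(z_3)-I(z_1)\big)\\
+\mu\sum C_m(z_1)\big(1-I(z_1)\big)\big(I(z_2)I(z_3)-1\big),
\end{multline*}
where the sums are cyclic. Write $[U,V]=\sum_{j\ne l}U(z_j)V(z_l)$. Substitute $I=(W-1)/(W+1)$ and multiply by $\prod_j(W(z_j)+1)$. The expressions multiplying $3x$, $y$ and $\mu$ become $-[W,W]-2$, $6-[W,W]$ and $-4[C_m,W]$, respectively. So, for $h$ of the form (\ref{h_form}), equation (\ref{FE}) is equivalent to
\begin{equation}\label{quadratic}
(3x+y)[W,W]+4\mu[C_m,W]+6(x-y)=0 .
\end{equation}

If $U(\bar z)=-U(z)$ and $V(\bar z)=-V(z)$ on $\mathbb{T}$, then
\begin{multline}\label{bracket}
[U,V]=U(z)V(w)+V(z)U(w)\\
-U(zw)\big(V(z)+V(w)\big)-V(zw)\big(U(z)+U(w)\big).
\end{multline}
In particular $[C_j,C_j]=-2$. Let $U$ and $V$ be linear combinations of $W$ and $C_m$. The right hand side of (\ref{bracket}) becomes bounded and analytic in the bidisc after multiplication by $G(z)G(w)G(zw)$, where $G=(1-I)(1-z^m)$. So if it is a.e.\ constant on $\mathbb{T}^2$, then it is constant in the bidisc.

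\emph{The case $3x+y\ne0$.} Put $\rho=-2\mu/(3x+y)$ and $V=W-\rho C_m$. By (\ref{quadratic}), $[V,V]$ is constant, so
\[
V(z)V(w)-V(zw)\big(V(z)+V(w)\big)
\]
is constant in the bidisc. If $V$ is constant, then $V=0$. Otherwise let $n\ge1$ be the least index with $V_n\ne0$. The coefficient of $w^n$ gives $V(z)-z^n(V(z)+V_0)-V_0=0$, that is, $V=V_0C_n$.

\emph{The case $3x+y=0$.} Here $\mu\ne0$, since otherwise (\ref{quadratic}) gives $h=0$. Thus $[C_m,W]$ is constant, and we can choose $\rho$ so that $V=W-\rho C_m$ satisfies $[C_m,V]=0$. Put $\psi(z)=z^{-m}(1-z^m)^2V(z)$. By (\ref{bracket}), the relation $[C_m,V]=0$ says that
\[
\psi(zw)=\psi(z)+\psi(w),\qquad0<|z|,|w|<1 .
\]
Comparing Laurent coefficients gives $\psi=0$, and so $V=0$.

\emph{The polynomial $a$.} In both cases
\begin{equation}\label{W_form}
W=\rho C_m+\tau C_n
\end{equation}
with real $\rho$ and $\tau$. If $\tau=0$, take $n=m$. If $\mu=0$, then $\rho=0$, and we replace $m$ by $n$. If $\mu\ne0$, then $C_m(1-I)\in H^2$ by (\ref{h_form}), so the rational function $I$ equals $1$ at every $m$th root of unity. In every case, therefore, $W$ has a pole at each zero of
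\[
D(z)=\frac{(1-z^m)(1-z^n)}{1-z^d},\qquad d=\gcd(m,n).
\]
These zeros are simple, and $\operatorname{Re}W\ge0$ elsewhere in the closed disc. Hence the polynomial
\begin{equation}\label{a_form}
a=\frac{D\,(1+W)}{1+\rho+\tau}
\end{equation}
has no zeros in the closed disc. Expansion shows that it has the form (\ref{exceptional}), with
\begin{equation}\label{parameters}
\alpha=\frac{1-\rho+\tau}{1+\rho+\tau},\qquad\beta=\frac{1+\rho-\tau}{1+\rho+\tau},\qquad\gamma=\frac{\rho+\tau-1}{1+\rho+\tau}.
\end{equation}
Put $p=m+n-d$. Then $z^pD(1/z)=-D(z)$, and therefore
\begin{equation}\label{I_form}
\frac{z^pa(1/z)}{a(z)}=\frac{W(z)-1}{W(z)+1}.
\end{equation}
The right hand side is $I(z)$, so the necessity is proved.

\emph{Sufficiency.} Let $a$ be exceptional. Its coefficient of $z^p$ is $\gamma$, so $|\gamma|<1$ and $\alpha+\beta>0$. Thus (\ref{parameters}) is solved by $\rho=(1-\alpha)/(\alpha+\beta)$ and $\tau=(1-\beta)/(\alpha+\beta)$, and $\rho+\tau>0$. If $m=n$, only $\alpha+\beta$ matters, and we arrange that $\rho=0$.

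Define $W$ by (\ref{W_form}). Then (\ref{a_form}) and (\ref{I_form}) hold, and we call the function in (\ref{I_form}) $I$. Define $h$ by (\ref{h_form}), with
\[
\mu=-\rho,\qquad3x+y=2,\qquad3(x-y)=2(\tau^2-\rho^2).
\]
Since $1-I$ is a constant multiple of $D/a$, the function $h$ is bounded and analytic. Since $[W,W]-2\rho[C_m,W]=2(\rho^2-\tau^2)$, equation (\ref{quadratic}) holds, and so does (\ref{FE}).

It remains to check that $h\ne0$. We have $(W+1)h=(x+y)W+x-y-2\rho C_m$. If $h=0$, taking real parts on $\mathbb{T}$ gives $x=y=1/2$, and then $\tau C_n=\rho C_m$. This forces $m=n$ and $\rho=\tau\ne0$, contrary to our choice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bisp_thm}]
\emph{(i) implies (ii).} By Lemma \ref{bisp_lemma}, equation (\ref{FE}) holds with $h\ne0$. Together with (\ref{T_form}) it shows that $T$ is invariant under $J$.

We first prove that the spectrum is of autoregressive type. For $t\ge1$ put
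\[
\lambda(t)=T(X(0),e(t),e(t))=\sum_{k\ge0}c(k)h_{t+k}.
\]
Note that $\lambda(t)\to0$ as $t\to\infty$. For $s,t\ge1$, relations (\ref{allpass}) and (\ref{T_zero}) give
\[
T(\te(-s),X(0),e(t))=r(s+t)\lambda(t).
\]
Applying $J$ interchanges $s$ and $t$ on the left. Hence $\lambda(s)=\lambda(t)$ whenever $s+t\in\cN$.

Suppose that $\cN$ is unbounded above. Then $\lambda(t)=0$ for all $t\ge1$, so $h-h_0$ is orthogonal to $z^t\varphi$ for all $t\ge1$. Since $\varphi$ is outer, these functions span $zH^2$, and $h$ is a nonzero constant. Equation (\ref{FE}) then reads $\theta(zw)=\theta(z)\theta(w)$. Comparing Fourier coefficients shows that $\cN$ is a single point, a contradiction.

Lemma \ref{FE_lemma} now gives $\theta(z)=z^qa(\bar z)/a(z)$ with $a$ exceptional. The outer function $R=a\varphi\in H^2$ satisfies $R(z)=z^qR(\bar z)$ on $\mathbb{T}$, so it is a polynomial of degree $q$. It has no zeros inside the circle, and by symmetry it has none outside.

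\emph{(ii) implies (iii).} Put $p=m+n-d$, so that $p\ge1$ and $p\ge\deg a$. Let $\{\eta_t\}$ be a Gaussian autoregression with transfer function $1/a$, and let $\cH$, $e$ and $J$ refer to it. Take $h\ne0$ from Lemma \ref{FE_lemma}, and \emph{define} $T$ by (\ref{T_form}). This form is nonzero, bounded, symmetric, invariant under the shift and under $J$, and it satisfies (\ref{T_zero}).

The restriction of $T$ to the Euclidean space $\mathcal{E}=\operatorname{span}(\eta_0,\dots,\eta_p)$ is nonzero. To see this, consider $T(\eta_{t_1},\eta_{t_2},\eta_{t_3})$ with $t_1\le t_2\le t_3$ and $t_3-t_1>p$. By reflection we may assume $t_2<t_3$. The autoregressive equation and (\ref{T_zero}) then express this value through triples of smaller range. So if $T$ vanished on $\mathcal{E}$, it would vanish identically.

Give the unit ball of $\mathcal{E}$ its uniform probability measure. There is a unique polynomial $Q$ of degree at most three that is orthogonal to all polynomials of degree at most two and satisfies
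\[
\int\langle\xi_1,x\rangle\langle\xi_2,x\rangle\langle\xi_3,x\rangle Q(x)\,dx=T(\xi_1,\xi_2,\xi_3),\qquad\xi_j\in\mathcal{E}.
\]
Choose $\varepsilon>0$ with $|\varepsilon Q|\le1/2$ on the ball. Let $x$ be a random point with density $1+\varepsilon Q$, and put $Y(j)=\langle\eta_j,x\rangle$ for $0\le j\le p$. The isometry $\eta_j\mapsto\eta_{p-j}$ preserves $T$, and hence $Q$. So the law of $(Y(0),\dots,Y(p))$ is invariant under reversal.

Let $\mathcal{E}'$ be a hyperplane of $\mathcal{E}$ with unit normal $\nu$, and write $x=y+s\nu$ with $y\in\mathcal{E}'$. Integration over $s^2<1-|y|^2$ gives
\[
\int Q\,ds=(1-|y|^2)^{1/2}Q_0(y),\qquad\int sQ\,ds=(1-|y|^2)^{3/2}Q_1(y),
\]
where $Q_0$ and $Q_1$ are polynomials of degrees at most three and two.

The polynomial $Q_0$ is determined by the moments of $y$ up to order three, and thus by the restriction of $T$ to $\mathcal{E}'$. By shift invariance, $(Y(0),\dots,Y(p-1))$ and $(Y(1),\dots,Y(p))$ have the same law. So our vector extends to a stationary Markov chain $Y$ of order $p$. The chain is reversible, because the law of its windows of length $p+1$ is.

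Next take $\mathcal{E}'=\operatorname{span}(\eta_0,\dots,\eta_{p-1})$ and $\nu=e(p)$. By (\ref{T_zero}) and the definition of $Q$, the polynomial $sQ_1(y)$ is orthogonal to $Q$. This means that $\int(1-|y|^2)^{3/2}Q_1(y)^2dy=0$, so $Q_1=0$ and $\E(s\mid y)=0$. Here $s=a(L)Y(p)$, where $L$ is the backshift operator. Thus $a(L)Y$ is a martingale difference sequence. Consequently $Y$ has a linear predictor, and its transfer function is a constant multiple of $1/a$. Its third moments on a window are given by $\varepsilon T\ne0$.

The chain is also mixing. Its state $y$ ranges over the open unit ball of $\mathcal{E}'$, and the next innovation has a positive density on $s^2<1-|y|^2$. With zero innovations $|y|$ does not increase, and it tends to zero because $a$ is stable. So from any state, any neighbourhood of the origin is reached with positive probability at all sufficiently large times. Near the origin the $p$-step transition density is bounded below. Thus the chain is irreducible and aperiodic. Such a chain is mixing under its invariant probability law, see \cite{MT}, Chapter 13.

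Finally, let $X$ be the multiple of $R(L)Y$ that has transfer function $R/a$. It is bounded and mixing, and it is reversible because the coefficients of $R$ are symmetric. Since $R/a$ is outer, $X$ has the same innovations as $Y$. So it has a linear predictor, and its bispectrum is not a.e.\ zero by Lemma \ref{bisp_lemma}.

\emph{(iii) implies (i).} The third moments of a reversible series are unchanged when all lags change sign. Hence its bispectrum is real-valued.
\end{proof}

\begin{proof}[Proof of Corollary \ref{quad_cor}]
On finite linear combinations of the $X(t)$, the form $T(\xi_1,\xi_2,\xi_3)=\E\xi_1\xi_2\xi_3$ is the integral over $\Gamma$ of $\xi_1(z_1)\xi_2(z_2)\xi_3(z_3)$ against the bounded function $(2\pi)^2B/(\varphi(z_1)\varphi(z_2)\varphi(z_3))$. So it extends to a bounded form on $\cH$. Since $X(s_1)X(s_2)$ is square integrable,
\[
T(X(s_1),X(s_2),e(0))=\E X(s_1)X(s_2)e(0).
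\]
If these numbers vanished for all $s_1,s_2<0$, then (\ref{T_zero}) would hold. Define $h$ through $T$ instead of through expectations. The proofs of Lemma \ref{bisp_lemma} and of the implication from (i) to (ii) then apply unchanged, and they contradict the assumption on $\varphi$.
\end{proof}

\end{document}
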